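# Identity Covariance Minimizes the Relative Fluctuation of the Largest Sample Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibration on a white Wishart matrix is a common device in inference for spectral edges. It is usually justified by universality, which fixes the shape of the edge fluctuation but not its size. In this paper, we determine where the white model stands among all population covariance matrices. For real Gaussian data, in every dimension and at every sample size, we prove that the centered logarithm of the largest sample eigenvalue increases in convex order when any ratio of consecutive population eigenvalues increases. In particular, its variance is minimized exactly at multiples of the identity. This yields a variance lower bound with the Tracy–Widom constant, free of any regularity assumption. For complex Gaussian data, we show that every quantile spacing increases, so that the shortest interval calibrated on white data never covers with more than its nominal probability. The key step in the real case is a correlation inequality between the largest eigenvalue and the accuracy of the leading sample eigenvectors.

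## 1 Introduction

The fluctuation of the largest sample eigenvalue limits the resolution of scree plots, of tests for the number of factors, and of confidence intervals for a spectral edge (Johnstone, 2001; Onatski, 2009). Its size depends on the unknown population covariance matrix. For this reason, tuning parameters are often chosen by simulation from a model with identity covariance, which we call the white model.

To fix notation, let $Z=(\mathbf z_1,\dots,\mathbf z_n)$ be a $p\times n$ matrix of i.i.d. centered entries with unit variance, and set
$$
\mathbf y_i=\Sigma^{1/2}\mathbf z_i,\qquad Q=n^{-1}\sum_{i=1}^n\mathbf y_i\mathbf y_i^{*}.
$$
Here $\Sigma\ne0$ has eigenvalues $\sigma_1\ge\dots\ge\sigma_p\ge0$ and eigenvectors $\mathbf v_i$. The matrix $Q$ has eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and eigenvectors $\hat{\mathbf v}_i$. For Gaussian data, subtracting the sample mean only replaces $n$ by $n-1$, up to a constant factor.

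Our starting point is the multiplier bootstrap interval of Ding, Hu and Xie (2026) for the right edge $\mathsf E$ of the Marchenko–Pastur law. It contains $\mathsf E$ exactly when
$$
\left|\frac{\lambda_{r_0,\mathrm B+1}-\bar\lambda_{r_0}}{\mathfrak s}+\frac{\mu_{r_0}-\mathsf E}{\mathfrak s}\right|\le z_{\alpha/2},\tag{1.1}
$$
where $\bar\lambda_{r_0}$ and $\mathfrak s$ are the mean and standard deviation of the bootstrap eigenvalues, and $\lambda_{r_0,\mathrm B+1}$ is a fresh replicate. Those authors tune the multipliers once for each pair $(p,n)$, using white Gaussian data and $r_0=1$. They then use the same value for every $\Sigma$.

The event (1.1) is unchanged when $\Sigma$ is multiplied by a constant. Thus the calibration can only learn the *relative* fluctuation of $\mu_1$, that is, the fluctuation of
$$
L(\Sigma):=\log\mu_1 .
$$
This raises a question. Is the white model typical in this respect, or does it always err in the same direction? We prove that it is the most optimistic Gaussian model, for every $p$ and $n$.

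Section 1.1 discusses earlier work, and Section 1.2 describes our contributions.

### 1.1 Summary of related literature

Three lines of work are relevant. The first is edge asymptotics. The Tracy–Widom limit of Johnstone (2001) extends to general populations with a regular edge (El Karoui, 2007; Lee and Schnelli, 2016; Knowles and Yin, 2017). Dörnemann and Lopes (2025) estimate its scale consistently, and Xie (2026) describes how multipliers change the limit. These are limit theorems under structural assumptions. They do not compare two populations at a fixed sample size.

The second line concerns exact comparisons. Sample eigenvalues increase stochastically with the population eigenvalues (Anderson and Das Gupta, 1964), but this says nothing about their spread. The closest results on spread treat $n=1$, where $\mu_1$ is a weighted sum of chi-squared variables. Diaconis and Perlman (1990) showed that its distribution function crosses that of the equally weighted sum with the same mean only once. Yu (2017) settled their more general crossing conjecture. For arbitrary norms of a Gaussian vector, the S-inequality of Latała and Oleszkiewicz (1999) bounds relative fluctuations from above. We know of no earlier result identifying the least variable population when $\min(p,n)\ge2$.

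The third line supplies our tools. The dynamics of Wishart eigenvalues and eigenvectors are due to Bru (1989). The linear equation for averaged eigenvector overlaps is the one-particle eigenvector moment flow of Bourgade and Yau (2017). Comparing Dyson Brownian motions, or their spacings, under a common noise is an established technique; see, for example, Gorin and Shkolnikov (2017). Our covariance argument is in the spirit of Pitt (1982) and Barbato (2005). Total positivity was applied to eigenvalue distributions by Perlman and Olkin (1980) and, in the complex case, by Richards (2004).

### 1.2 Main results and novelties

Our main result, Theorem 3.1, is a monotonicity principle for real Gaussian data. Widening any gap in the logarithmic spectrum of $\Sigma$ increases every convex measure of the fluctuation of $L(\Sigma)$. The result is exact, and covers spiked, critical and singular populations alike. Corollary 3.1 deduces that the white model is the unique minimizer of the variance, up to scale.

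The principle follows from Theorem 3.2, which is of separate interest for principal component analysis. When $\mu_1$ exceeds any fixed cutoff, the leading sample eigenvectors are on average better aligned with the leading population eigenvectors.

For complex Gaussian data, Theorem 3.3 compares individual quantiles and hence coverage probabilities. For real data we do not obtain this stronger comparison in finite samples; Remark 3.2 explains the obstacle. Proposition 3.1 gives the asymptotic comparison with the white model at a regular edge, for general entry distributions.

Section 2 introduces the orders that we use, and Section 3 states the results. All proofs are in the supplement.

## 2 Our proposed comparison

### 2.1 Steeper spectra and their constructions

**Definition 2.1.** We call $\Sigma'$ *steeper* than $\Sigma$, and write $\Sigma\trianglelefteq\Sigma'$, if their ordered eigenvalues satisfy
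$$
\sigma_i'=a_i\sigma_i\quad(1\le i\le p),\qquad\text{where } a_1\ge\dots\ge a_p\ge0\text{ and }a_1>0 .
$$

For nonsingular matrices, this means that $\sigma_k'/\sigma_{k+1}'\ge\sigma_k/\sigma_{k+1}$ for every $k$.

**Example 2.1.** We have $I\trianglelefteq\Sigma$ for every $\Sigma$, and $\Sigma+cI\trianglelefteq\Sigma$ for $c>0$. A spectrum becomes steeper when its $k$ largest eigenvalues are multiplied by a common factor greater than one. It also becomes steeper when its smallest eigenvalues are set to zero.

### 2.2 Two measures of relative fluctuation

We write $X\le_{\rm dil}X'$ (the dilation order) if
$$
\mathbb E\varphi(X-\mathbb EX)\le\mathbb E\varphi(X'-\mathbb EX')\quad\text{for every convex }\varphi:\mathbb R\to\mathbb R .
$$
This orders variances and absolute central moments of order at least one. It also orders the distance between the averages over the upper and lower $\alpha$-tails, for every $\alpha$.

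We write $X\le_{\rm disp}X'$ (the dispersive order) if the quantile functions satisfy
$$
F_X^{-1}(\alpha_2)-F_X^{-1}(\alpha_1)\le F_{X'}^{-1}(\alpha_2)-F_{X'}^{-1}(\alpha_1)\quad\text{for all }0<\alpha_1<\alpha_2<1 .
$$
The dispersive order implies the dilation order (Shaked and Shanthikumar, 2007, Chapter 3).

## 3 Theoretical justification

### 3.1 Monotonicity for real Gaussian data

In this subsection, $Z$ has standard real Gaussian entries, and $p,n\ge1$ are arbitrary.

**Theorem 3.1.** *If $\Sigma\trianglelefteq\Sigma'$, then $L(\Sigma)\le_{\rm dil}L(\Sigma')$. Moreover, $\operatorname{Var}L(\Sigma)<\operatorname{Var}L(\Sigma')$ unless the two spectra are proportional.*

To state the consequences, put
$$
\rho_{p,n}=(pn)^{-1/6}(\sqrt p+\sqrt n)^{-2/3},
$$
and let $\mathrm{TW}_1$ have the type-1 Tracy–Widom law, whose variance is about $1.608$.

**Corollary 3.1.**

1. *For every $\Sigma$, we have $L(I)\le_{\rm dil}L(\Sigma)$. The variances agree only if $\Sigma$ is a multiple of $I$.*
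2. *As $\min(p,n)\to\infty$,*
$$
\liminf\ \rho_{p,n}^{-2}\,\inf_{\Sigma\neq0}\operatorname{Var}L(\Sigma)\ \ge\ \operatorname{Var}(\mathrm{TW}_1).
$$
3. *In the white model, $\operatorname{Var}L(I)$ is strictly decreasing in $p$ and in $n$.*
4. *Let $\Xi^2\ne0$ be a diagonal matrix of nonnegative multipliers, independent of $Z$. Conditionally on $\Xi$, the logarithm of the largest eigenvalue of $n^{-1}Z\Xi^2Z^\top$ dominates $L(I)$ in the dilation order.*

A simulation from the white model therefore understates the variance of $\log\mu_1$ for every non-spherical Gaussian population. Conversely, a reference spectrum that is steeper than the true one gives an upper bound on every convex measure of fluctuation.

The mechanism behind Theorem 3.1 involves the eigenvectors. For $1\le k<p$ and $1\le l\le p\wedge n$, define the alignment
$$
A_{k,l}=\sum_{i\le k}\sum_{j\le l}|\langle\mathbf v_i,\hat{\mathbf v}_j\rangle|^2 .
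$$

**Theorem 3.2.** *If $\Sigma$ is positive definite, then for all such $k,l$ and every $x>0$,*
$$
\mathbb E[A_{k,l}\mid\mu_1>x]\ \ge\ \mathbb EA_{k,l}\ \ge\ \mathbb E[A_{k,l}\mid\mu_1\le x].
$$

**Remark 3.1.** Some distributional assumption is necessary in Theorem 3.1. Take Rademacher entries, $p=2$ and $n\ge2$. Then $\mu_1$ is constant when $\Sigma=\operatorname{diag}(1,0)$, but not when $\Sigma=I$.

### 3.2 Quantiles and coverage

**Theorem 3.3.** *Let $Z$ have standard complex Gaussian entries, with $p,n\ge1$ arbitrary.*

1. *If $\Sigma$ is positive definite, then $\mathbb E[A_{k,1}\mid\mu_1=x]$ is nondecreasing in $x$.*
2. *If $\Sigma\trianglelefteq\Sigma'$, then $L(\Sigma)\le_{\rm disp}L(\Sigma')$.*
3. *Let $[c_-,c_+]$ minimize $c_+/c_-$ among the intervals that contain $\mu_1$ with probability $1-\alpha$ when $\Sigma=I$. Then, for every $\Sigma$ and every number $e>0$,*
$$
\mathbb P\big(e\in[\mu_1/c_+,\ \mu_1/c_-]\big)\le1-\alpha .
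$$

In the third statement, $e$ may depend on $\Sigma$ in any way. So no deterministic bias correction can raise the coverage of the white-calibrated interval above its nominal level.

We turn to real data with general entries. Let
$$
f(x)=-\frac1x+\frac1n\sum_{i=1}^p\frac1{x+\sigma_i^{-1}},
$$
and let $\mathsf b$ be its critical point in $(-\sigma_1^{-1},0)$, so that $\mathsf E=f(\mathsf b)$. Suppose that the entries of $Z$ have bounded moments of all orders. Suppose also that $p/n$ and the $\sigma_i$ lie in $[\tau,\tau^{-1}]$, and that $1+\sigma_1\mathsf b\ge\tau$, for a fixed $\tau>0$. Then, by Lee and Schnelli (2016) and Knowles and Yin (2017),
$$
\frac{L(\Sigma)-\log\mathsf E}{\rho(\Sigma)}\Rightarrow\mathrm{TW}_1,\qquad\rho(\Sigma):=\frac{(f''(\mathsf b)/2)^{1/3}}{n^{2/3}\,\mathsf E}.
$$

**Proposition 3.1.** *We have $\rho(\Sigma)\ge\rho(I)=\rho_{p,n}$, with equality only for multiples of $I$.*

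**Remark 3.2.** We conjecture that Theorem 3.3 also holds for real Gaussian data. Its proof uses Lemma A.6, which is false for the orthogonal group. Indeed, in dimension two the derivative $\partial_{x_1}\partial_{y_2}V$ appearing there equals
$$
\frac12-\frac12\frac{d}{du}\frac{uI_1(u)}{I_0(u)},\qquad u=\frac{(x_1-x_2)(y_1-y_2)}2,
$$
where $I_0,I_1$ are modified Bessel functions. This is negative for large $u$.

Our results concern the sampling error of $\mu_1$. We do not claim a finite-sample coverage inequality for (1.1) itself, because $\mathfrak s$ also depends on $\Sigma$.

### 3.3 Proof strategies

The derivative of $\log\mu_1$ with respect to $\log\sigma_i$ is $|\langle\mathbf v_i,\hat{\mathbf v}_1\rangle|^2$. This reduces Theorem 3.1 to Theorem 3.2.

To prove Theorem 3.2, we generate the rows of the data matrix by Brownian motions that run for times $\sigma_1,\dots,\sigma_p$ and stop together. The singular values then form a Markov process in which particles are born at zero. Given their paths, the expected alignment solves a discrete heat equation whose rates decrease as the singular values move apart. By log-concavity, tilting the law toward large values of $\mu_1$ adds a drift that pushes higher particles harder. A pathwise comparison shows that such a drift widens every gap at every time. Hence it slows the mixing of the eigenvectors and increases the alignment.

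---

## SUPPLEMENTARY MATERIAL

## A Some preliminary results

By Gaussian invariance, we take $\Sigma$ diagonal and $\mathbf v_i=\mathbf e_i$. In Sections A.1 and A.2 the data are real, and $\sigma_1>\dots>\sigma_p>0$.

### A.1 Notation and singular value dynamics

Put $T=\sigma_1$, $t_m=T-\sigma_m$ for $m\le p$, and $t_{p+1}=T$. Let the rows be independent standard Brownian motions in $\mathbb R^n$, with row $m$ started from zero at time $t_m$. We call $[t_m,t_{m+1}]$ *stage* $m$. During this stage, $M(t)$ is the $m\times n$ matrix formed by the first $m$ rows. Thus $M(T)$ has the law of $\Sigma^{1/2}Z$.

In stage $m$, write $q=m\wedge n$. Let $r=(r_1,\dots,r_q)$ be the singular values of $M$ in decreasing order, with left and right singular vectors $\hat{\mathbf v}_i$ and $\mathbf w_i$. When $m>n$, set $r_i=0$ for $n<i\le m$. The processes defined by $dB_i=\hat{\mathbf v}_i^\top dM\,\mathbf w_i$, $i\le q$, are independent Brownian motions.

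**Lemma A.1.** *Almost surely, $r$ has the following properties.*

- *On each closed stage, $r$ is continuous and $r_1>\dots>r_q\ge0$.*
- *If $m<n$, then $r_q>0$ after time $t_m$. If $m>n$, then $r_q>0$ on the whole stage.*
- *At time $t_m$, a zero is appended to $r$ if $m\le n$, and $r$ is unchanged if $m>n$.*
- *In the interior of stage $m$,*
$$
dr=dB+b(r)\,dt+\mathbf e_q\,d\ell,\qquad b_i(r)=\frac{|n-m|}{2r_i}+\frac12\sum_{j\le q,\ j\ne i}\Big(\frac1{r_i-r_j}+\frac1{r_i+r_j}\Big).\tag{A.1}
$$

*Here $\ell$ is continuous and nondecreasing, and it grows only when $m=n$ and $r_q=0$. The first term of $b_i$ is absent when $m=n$.*

We call any path with these properties a *solution driven by $B$*. Define the cone
$$
K=\{x\in\mathbb R^q:x_1\ge\dots\ge x_q\ge0\},
$$
whose dimension is that of the current stage.

**Lemma A.2 (Comparison).** *Let $r$ be a solution driven by a continuous path $B$. Let $r'$ be a solution driven by $B+\int_0^\cdot a(t)\,dt$, where $a$ is bounded and $a(t)\in K$. Then $r'(t)-r(t)\in K$ for all $t$.*

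Taking $a=0$ and exchanging the two solutions gives pathwise uniqueness. By the Yamada–Watanabe theorem, $r=\mathcal R(B)$ for a measurable map $\mathcal R$.

### A.2 Eigenvector dynamics and a martingale representation

In stage $m$, for distinct $i,j\le m$, set
$$
c_{ij}=\frac{r_i^2+r_j^2}{(r_i^2-r_j^2)^2}=\frac1{2(r_i-r_j)^2}+\frac1{2(r_i+r_j)^2},\tag{A.2}
$$
except that $c_{ij}=0$ if both indices exceed $n$. Define
$$
(\mathsf Cy)_i=\sum_{j\ne i}c_{ij}(y_i-y_j),\qquad y\in\mathbb R^m .
$$
Let $J_m:\mathbb R^{m-1}\to\mathbb R^m$ append a zero and then, if $m>n$, replace the coordinates with index above $n$ by their average.

Fix $k$ and $l$. Given a solution $r$, define $\bar y$ as follows:

- At the end of stage $k$, put $\bar y=(1,\dots,1)\in\mathbb R^k$.
- At each time $t_m$ with $m>k$, apply $J_m$.
- During each stage $m>k$, solve $\dot{\bar y}=-\mathsf C\bar y$.

Finally, put $\Psi(r)=\sum_{j\le l}\bar y_j(T)$.

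**Lemma A.3.** *For the matrix $M(T)$, we have $\mathbb E[A_{k,l}\mid B]=\Psi(r)$.*

**Lemma A.4.** *If two solutions satisfy $r'(t)-r(t)\in K$ for all $t$, then $\Psi(r')\ge\Psi(r)$.*

**Lemma A.5.** *Let $g$ be bounded, smooth, Lipschitz and nondecreasing, and put $G=g(r_1(T))$. There is a bounded adapted process $a$, with values in $K$, such that*
$$
G-\mathbb EG=\int_0^T\langle a,dB\rangle .
$$

### A.3 Total positivity in the complex case

A nonnegative function $h$ is MTP$_2$ if $h(x\vee y)\,h(x\wedge y)\ge h(x)h(y)$. We use three facts from Karlin and Rinott (1980). Products of MTP$_2$ functions are MTP$_2$, and so are their marginals. Under an MTP$_2$ density, the conditional mean of an increasing function of some coordinates, given another coordinate, is nondecreasing.

For $x,y\in\mathbb R^d$, let
$$
V(x,y)=\log\int_{U(d)}\exp\operatorname{tr}\big(\operatorname{diag}(x)\,U\operatorname{diag}(y)\,U^*\big)\,dU .
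$$

**Lemma A.6.** *For all $i,j$, we have $\partial_{x_i}\partial_{y_j}V\ge0$. If $x_i\ne x_j$, then $\partial_{x_i}\partial_{x_j}V\ge-(x_i-x_j)^{-2}$. The same bound holds in the variables $y$.*

## B Technical proofs

### B.1 Proof of Theorem 3.2

Assume first that the $\sigma_i$ are distinct. Take $G$ and $a$ from Lemma A.5. For $\varepsilon>0$, let $\mathbb P_\varepsilon$ have density
$$
D_\varepsilon=\exp\Big(\varepsilon\int_0^T\langle a,dB\rangle-\frac{\varepsilon^2}2\int_0^T|a|^2dt\Big)
$$
with respect to $\mathbb P$. By Girsanov's theorem, $\widetilde B=B-\varepsilon\int_0^\cdot a\,dt$ is a Brownian motion under $\mathbb P_\varepsilon$. Hence $\widetilde r=\mathcal R(\widetilde B)$ is a solution driven by $\widetilde B$. Its law under $\mathbb P_\varepsilon$ equals the law of $r$ under $\mathbb P$.

The path $r$ is driven by $\widetilde B+\varepsilon\int_0^\cdot a\,dt$. Lemma A.2 gives $r-\widetilde r\in K$, and Lemma A.4 gives $\Psi(r)\ge\Psi(\widetilde r)$. Therefore
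$$
\mathbb E[D_\varepsilon\Psi(r)]=\mathbb E_\varepsilon\Psi(r)\ge\mathbb E_\varepsilon\Psi(\widetilde r)=\mathbb E\Psi(r).
$$
Since $a$ is bounded, $(D_\varepsilon-1)/\varepsilon\to G-\mathbb EG$ in $L^1$ as $\varepsilon\downarrow0$. Also, $\Psi$ is bounded, and $G$ is a function of $B$. Lemma A.3 thus yields
$$
\operatorname{Cov}(G,A_{k,l})=\operatorname{Cov}(G,\Psi(r))\ge0 .
$$

Now $\mu_1=r_1(T)^2/n$ has no atoms. Approximating an indicator by functions $g$ as above, we obtain
$$
\operatorname{Cov}(\mathbf 1\{\mu_1>x\},A_{k,l})\ge0,\tag{B.1}
$$
which is equivalent to the theorem.

If some $\sigma_i$ coincide, perturb them while keeping $Z$ and the $\mathbf v_i$ fixed. The nonzero sample eigenvalues are almost surely simple, so (B.1) passes to the limit by bounded convergence. ∎

### B.2 Proof of Theorem 3.1

Suppose first that $\sigma_1>\dots>\sigma_p>0$ and $a_p>0$. Put $\delta_i=\log a_i$ and
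$$
\Sigma_u=\operatorname{diag}(e^{u\delta_i}\sigma_i),\qquad0\le u\le1 .
$$
The diagonal entries of $\Sigma_u$ remain strictly decreasing. Construct all the variables $L_u=L(\Sigma_u)$ from one matrix $Z$. Then $u\mapsto L_u$ is Lipschitz with constant $\max_i|\delta_i|$.

With $D=\operatorname{diag}(\delta_i)$, we have $\dot Q=(DQ+QD)/2$. At each $u$, first-order perturbation theory gives, almost surely,
$$
\dot L_u=\hat{\mathbf v}_1^*D\,\hat{\mathbf v}_1=\delta_p+\sum_{k<p}(\delta_k-\delta_{k+1})A_{k,1}.\tag{B.2}
$$
The coefficients $\delta_k-\delta_{k+1}$ are nonnegative.

Let $\varphi$ be convex, Lipschitz and $C^1$. Then $\varphi'$ is a constant plus a positive mixture of indicators of upper half-lines. Hence (B.1) and (B.2) imply
$$
\frac d{du}\,\mathbb E\varphi(L_u-\mathbb EL_u)=\operatorname{Cov}\big(\varphi'(L_u-\mathbb EL_u),\dot L_u\big)\ge0 .
$$
This proves the required inequality for such $\varphi$.

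For general spectra, approximate $(\sigma_i)$ by strictly decreasing positive sequences, and $a_i$ by $a_i+\varepsilon$. The corresponding logarithms converge in $L^1$, because
$$
\sigma_1\sum_{j\le n}Z_{1j}^2\le n\mu_1\le\sigma_1\|Z\|_F^2.\tag{B.3}
$$
By smoothing, the inequality holds for all Lipschitz convex $\varphi$. Monotone approximation from below extends it to all convex $\varphi$.

It remains to treat equality of the variances. A centered variable $X$ satisfies
$$
\mathbb EX^2=\int_{\mathbb R}\big(\mathbb E|X-x|-|x|\big)\,dx .
$$
The integrands for our two centered variables are ordered and continuous. If the variances are equal, the integrands therefore coincide, and so do the laws. Thus $\mu_1(\Sigma')$ has the law of $c\,\mu_1(\Sigma)$ for some $c>0$.

By (B.3), $\log\mathbb P(n\mu_1>x)\sim-x/(2\sigma_1)$ as $x\to\infty$. This forces $c=a_1$. Since $\Sigma'\preceq a_1\Sigma$, we have $\|Z^\top\Sigma'Z\|\le a_1\|Z^\top\Sigma Z\|$ for every $Z$. Equality in law makes this an equality almost surely, and then for every $Z$ by continuity. Choose $Z$ with one column of ones and zeros elsewhere. We get $\operatorname{tr}\Sigma'=a_1\operatorname{tr}\Sigma$, and hence $\Sigma'=a_1\Sigma$. ∎

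### B.3 Proof of Corollary 3.1

The first statement follows from $I\trianglelefteq\Sigma$.

For the second, Johnstone (2001) and El Karoui (2003) give
$$
X_{p,n}:=\rho_{p,n}^{-1}\Big(L(I)-2\log\big(1+\sqrt{p/n}\big)\Big)\Rightarrow\mathrm{TW}_1\quad\text{as }\min(p,n)\to\infty .
$$
Write $\operatorname{Var}X_{p,n}=\frac12\mathbb E(X_{p,n}-X_{p,n}')^2$ with an independent copy $X'_{p,n}$. Then apply Fatou's lemma and the first statement.

For the third, use $I_{p+1}\trianglelefteq I_p\oplus0$, and transpose $Z$ to exchange $p$ and $n$.

For the fourth, note that $Z\Xi^2Z^\top$ and $\Xi Z^\top Z\Xi$ have the same nonzero eigenvalues. Given $\Xi$, the latter is a Wishart matrix with covariance $\Xi^2$ and $p$ degrees of freedom, so the first statement applies. ∎

### B.4 Proof of Theorem 3.3

The case $p=1$ is trivial. Assume that $p\ge2$ and that the $\sigma_i$ are distinct and positive. Put $\theta_i=1/\sigma_i$, $\Theta=\Sigma^{-1}$ and $q=p\wedge n$. Write $\Delta$ for the absolute value of the Vandermonde product.

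Write $nQ=U\Lambda U^*$, with eigenvalues $\lambda_1>\dots>\lambda_q>0$, and complete the eigenvectors uniformly if $q<p$. With respect to Lebesgue and Haar measure, $(\lambda,U)$ has density proportional to
$$
e^{-\operatorname{tr}\Theta U\Lambda U^*}\,\Delta(\lambda_1,\dots,\lambda_q)^2\prod_{i\le q}\lambda_i^{|n-p|}.\tag{B.4}
$$

Set $t=\lambda_1$ and $z_j=1-\lambda_{j+1}/t$ for $j<p$. Thus $z_j=1$ for $j\ge q$, and
$$
nQ=t\Big(I-\sum_{j<p}z_j\hat{\mathbf v}_{j+1}\hat{\mathbf v}_{j+1}^*\Big).
$$
Let $\eta_1<\dots<\eta_{p-1}$ be the eigenvalues of the compression of $\Theta$ to $\hat{\mathbf v}_1^\perp$. They are the zeros of $\sum_i|\hat{\mathbf v}_1(i)|^2/(x-\theta_i)$, so that
$$
|\hat{\mathbf v}_1(i)|^2=\frac{\prod_j(\theta_i-\eta_j)}{\prod_{j\ne i}(\theta_i-\theta_j)}.\tag{B.5}
$$
Under Haar measure, $\eta$ has density proportional to $\Delta(\eta)$ on $\prod_j(\theta_j,\theta_{j+1})$ (Baryshnikov, 2001).

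Now integrate (B.4) over the remaining eigenvectors. The density of $(t,\eta,z_1,\dots,z_{q-1})$ is
$$
h(t)\,\Delta(\eta)\,e^{V(t\eta,z)}\,\Delta(z_1,\dots,z_{q-1})^2\prod_{j<q}z_j^2(1-z_j)^{|n-p|},\tag{B.6}
$$
for a positive function $h$.

We claim that all mixed second derivatives of the logarithm of (B.6) are nonnegative. Note that $V(t\eta,z)=V(\eta,tz)$. For the pairs $(\eta_i,\eta_j)$, $(z_i,z_j)$ and $(\eta_i,z_j)$, the claim follows from Lemma A.6 and the Vandermonde factors. For the pairs containing $t$, the same lemma gives
$$
\partial_t\partial_{\eta_i}V(\eta,tz)=\sum_jz_jV_{x_iy_j}(\eta,tz)\ge0,\qquad\partial_t\partial_{z_j}V(t\eta,z)=\sum_i\eta_iV_{x_iy_j}(t\eta,z)\ge0 .
$$
The support of (B.6) is convex and closed under coordinatewise maxima and minima. Hence (B.6) is MTP$_2$.

By (B.5),
$$
\partial_{\eta_j}|\hat{\mathbf v}_1(i)|^2=\frac{|\hat{\mathbf v}_1(i)|^2}{\eta_j-\theta_i}.
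$$
These derivatives are positive for $i\le j$ and negative for $i>j$, and their sum over $i$ is zero. All their partial sums are therefore nonnegative. So $A_{k,1}$ is an increasing function of $\eta$, and the first statement follows.

For the second statement, take $a_p>0$ and use the path $\Sigma_u$ of Section B.2. Let $F_u$ be the distribution function of $L_u$, and put $m_u(x)=\mathbb E[\dot L_u\mid L_u=x]$. By (B.4), both functions are smooth in $(u,x)$, and $\partial_xF_u>0$. Differentiating the expectation of a test function of $L_u$ gives $\partial_uF_u=-m_u\,\partial_xF_u$. Consequently,
$$
\partial_uF_u^{-1}(\alpha)=m_u\big(F_u^{-1}(\alpha)\big).
$$
The right side is nondecreasing in $\alpha$, by (B.2) and the first statement. Integrating over $u$ proves the dispersive order.

Ties among the $\sigma_i$ in the first statement follow by continuity of (B.4) in $\Theta$. General spectra in the second statement follow by convergence of quantiles.

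For the third statement, suppose that an interval of length $\log(c_+/c_-)$ contains $L(\Sigma)$ with probability greater than $1-\alpha$. By the second statement, some interval of at most that length contains $L(I)$ with the same probability. Shrinking it contradicts the choice of $[c_-,c_+]$. ∎

### B.5 Proof of Proposition 3.1

Put $\kappa_i=-\mathsf b\sigma_i/(1+\mathsf b\sigma_i)>0$ and $s_j=n^{-1}\sum_i\kappa_i^j$. The equation $f'(\mathsf b)=0$ reads $s_2=1$. Moreover,
$$
\mathsf E=\frac{1+s_1}{|\mathsf b|},\qquad\frac{f''(\mathsf b)}2=\frac{1+s_3}{|\mathsf b|^3},\qquad\text{so}\qquad\rho(\Sigma)=n^{-2/3}\,\frac{(1+s_3)^{1/3}}{1+s_1}.
$$
The Cauchy–Schwarz inequality gives $s_1\le\sqrt{p/n}$ and $s_3\ge1/s_1\ge\sqrt{n/p}$. Equality holds exactly when all the $\kappa_i$ are equal, and in that case $\rho(\Sigma)=\rho_{p,n}$. ∎

## C Proofs of some auxiliary lemmas

### C.1 Proof of Lemma A.1

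The $m\times n$ matrices with $r_i=r_{i+1}$ for some $i<q$ form a finite union of submanifolds of codimension at least two. The same holds for the rank-deficient matrices when $m\ne n$. Brownian motion does not hit such sets at positive times. At each fixed time $t_{m+1}$, the matrix $M$ of stage $m$ almost surely has full rank and distinct singular values. These facts give the first three properties.

Itô's formula (Bru, 1989) gives
$$
d(r_i^2)=2r_i\,dB_i+\Big(m\vee n+\sum_{j\le q,\ j\ne i}\frac{r_i^2+r_j^2}{r_i^2-r_j^2}\Big)dt .
$$
Taking square roots yields (A.1) away from zero. When $m=n$, the signed singular value $\operatorname{sign}(\det M)\,r_n$ is a smooth function of $M$ along the path, and its drift is odd in that variable. Tanaka's formula then supplies the term $\ell$. ∎

### C.2 Proof of Lemma A.2

We begin with a general observation. Consider a cone in a Euclidean space, defined by finitely many linear inequalities $\alpha(x)\ge0$. Call a symmetric positive semidefinite operator $\mathsf A$ *inward* if $\alpha(\mathsf Ax)\le0$ whenever $x$ lies in the cone and $\alpha(x)=0$.

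Let $\Pi$ be the projection onto the cone, and put $w(x)=\Pi x-x$. The function $\frac12|w|^2$ is $C^1$, with gradient $-w$. The vector $w(x)$ is a nonnegative combination of the constraints that are active at $\Pi x$. Hence, for inward $\mathsf A$ and for $a$ in the cone,
$$
\langle w,a\rangle\ge0,\qquad\langle w,\mathsf Ax\rangle=\langle w,\mathsf A\Pi x\rangle-\langle w,\mathsf Aw\rangle\le0.\tag{C.1}
$$
In particular, the equation $\dot x=-\mathsf A(t)x$ preserves the cone if every $\mathsf A(t)$ is inward.

Now put $\zeta=r'-r$. From (A.1), $b(r')-b(r)=-\mathsf A\zeta$, where
$$
2(\mathsf Ax)_i=\frac{|n-m|\,x_i}{r_ir_i'}+\sum_{j\le q,\ j\ne i}\Big[\frac{x_i-x_j}{(r_i-r_j)(r_i'-r_j')}+\frac{x_i+x_j}{(r_i+r_j)(r_i'+r_j')}\Big].
$$
This matrix is symmetric and positive semidefinite. We check that it is inward for $K$.

Suppose that $x\in K$ and $x_i=x_{i+1}$. We compare rows $i$ and $i+1$ term by term. The terms linking $i$ with $i+1$ agree. All other corresponding terms have equal numerators.

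- For a difference term with $j<i$, the numerator is nonpositive, and row $i$ has the smaller denominator.
- For every remaining term, the numerator is nonnegative, and row $i$ has the larger denominator.

Thus $(\mathsf Ax)_i\le(\mathsf Ax)_{i+1}$.

Suppose instead that $x\in K$ and $x_q=0$. Then
$$
2(\mathsf Ax)_q=-\sum_{j<q}x_j\Big[\frac1{(r_j-r_q)(r_j'-r_q')}-\frac1{(r_j+r_q)(r_j'+r_q')}\Big]\le0 .
$$
So $\mathsf A$ is inward.

The Brownian terms cancel in $\zeta$, which is therefore continuous and locally of bounded variation inside each stage. With $w=w(\zeta)$,
$$
d\big(\tfrac12|w|^2\big)=\big(\langle w,\mathsf A\zeta\rangle-\langle w,a\rangle\big)dt-w_q\,d\ell'+w_q\,d\ell .
$$
The first term is nonpositive by (C.1).

When $\ell'$ grows, $r_q'=0$ and so $\zeta_q\le0$. This gives $w_q\ge0$. When $\ell$ grows, $\zeta_q\ge0$. In that case $w_q\le0$, since otherwise lowering the last coordinate of $\Pi\zeta$ to $\zeta_q$ would give a closer point of $K$.

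Thus $|w|$ is nonincreasing inside each stage, and on the closed stage by continuity. It vanishes at time zero, and appending a zero preserves membership in $K$. Hence it vanishes throughout. ∎

### C.3 Proof of Lemma A.3

Work in a stage $m>k$. Complete the singular vectors measurably to orthonormal bases, and set $dW_{ij}=\hat{\mathbf v}_i^\top dM\,\mathbf w_j$. By Lévy's theorem, the $W_{ij}$ are independent Brownian motions, and $W_{ii}=B_i$.

The matrix $MM^\top$ has drift $nI\,dt$. In its eigenbasis, its off-diagonal martingale increments are
$$
dE_{ij}=r_j\,dW_{ij}+r_i\,dW_{ji},
$$
where terms with a zero singular value are omitted. They have variance $(r_i^2+r_j^2)\,dt$. Increments belonging to different unordered pairs of indices are uncorrelated, including the diagonal ones.

For $i\le q$, the spectral projection $\hat{\mathbf v}_i\hat{\mathbf v}_i^\top$ is a smooth function of $MM^\top$ along the path. Itô's formula and second-order perturbation theory give
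$$
d(\hat{\mathbf v}_i\hat{\mathbf v}_i^\top)=\sum_{j\ne i}\frac{\hat{\mathbf v}_i\hat{\mathbf v}_j^\top+\hat{\mathbf v}_j\hat{\mathbf v}_i^\top}{r_i^2-r_j^2}\,dE_{ij}+\sum_{j\ne i}c_{ij}\big(\hat{\mathbf v}_j\hat{\mathbf v}_j^\top-\hat{\mathbf v}_i\hat{\mathbf v}_i^\top\big)dt .
$$

For $i\le q$, let $y_i=\sum_{j\le k}\hat{\mathbf v}_i(j)^2$. For $n<i\le m$, let $y_i$ be the average of this quantity over an orthonormal basis of $\ker M^\top$. Using $\sum_iy_i=k$ for the kernel coordinates, we obtain
$$
dy=-\mathsf Cy\,dt+dN .
$$
Here $N$ is a stochastic integral against the $W_{ij}$ with $i\ne j$. Its bracket is at most a constant times $\int\sum_{i,j}c_{ij}\,dt$. This bound is finite by Lemma A.1, and it is a function of $B$.

The off-diagonal $W_{ij}$ remain Brownian motions when the whole path of $B$ is added to the filtration. Indeed, their future increments are independent of the past and of the future increments of $B$. Consequently, the increments of $N$ have conditional mean zero given $B$. Since $\mathsf C$ is a function of $B$, the vector $\mathbb E[y\mid B]$ solves $\dot{\bar y}=-\mathsf C\bar y$.

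At the end of stage $k$, every $y_i$ equals one. At time $t_m$ with $m>k$, the new null vector $\mathbf e_m$ has no mass on the first $k$ coordinates, so $y$ is replaced by $J_my$. Finally, $A_{k,l}=\sum_{j\le l}y_j(T)$. ∎

### C.4 Proof of Lemma A.4

Let $H_m\subset\mathbb R^m$ consist of the vectors that are constant on the indices above $n$. Let $K_m'$ be the cone of nonincreasing nonnegative vectors in $H_m$. The matrix $\mathsf C$ is symmetric and positive semidefinite, and it maps $H_m$ into itself. We check that it is inward for $K_m'$.

Let $y\in K_m'$. If $y_m=0$, then clearly $(\mathsf Cy)_m\le0$. If $y_i=y_{i+1}$ with $i\le n$, then
$$
(\mathsf Cy)_i-(\mathsf Cy)_{i+1}=\sum_{j\ne i,i+1}(c_{ij}-c_{i+1,j})(y_i-y_j).
$$
For fixed $\lambda\ge0$, the function $x\mapsto(x+\lambda)/(x-\lambda)^2$ on $[0,\infty)$ increases as $x$ approaches $\lambda$ from either side. So every term with $j<i$ is nonpositive. The terms with $j>i+1$ are nonpositive when $i<n$, and they vanish when $i=n$. Thus $\mathsf C$ is inward.

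Let $\mathsf C'$ and $\bar y'$ correspond to $r'$. Since $J_m$ maps $K_{m-1}'$ into $K_m'$, the observation in Section C.2 shows that $\bar y'$ stays in these cones.

Define $\pi$ backward in time. Put $\pi(T)=\sum_{j\le l}\mathbf e_j$, solve $\dot\pi=\mathsf C\pi$ within each stage, and delete the last coordinate at each $t_m$. The same observation, in reversed time, shows that $\pi$ also stays in the cones.

On $H_m$, deleting the last coordinate is adjoint to $J_m$. Hence $\langle\pi,\bar y\rangle$ is constant in time, and $\langle\pi,\bar y'\rangle$ has no jumps. The two agree at the end of stage $k$. Therefore
$$
\Psi(r')-\Psi(r)=\int_{t_{k+1}}^T\sum_{i<j}(c_{ij}-c_{ij}')(\pi_i-\pi_j)(\bar y_i'-\bar y_j')\,dt .
$$
Since $r'-r\in K$, we have $r_i'\pm r_j'\ge r_i\pm r_j$ for $i<j$. By (A.2), $c_{ij}'\le c_{ij}$. All three factors in the integrand are thus nonnegative. ∎

### C.5 Proof of Lemma A.5

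Let $\mathcal F_t$ be the filtration of the rows. Inside stage $m$, we have $\mathbb E[G\mid\mathcal F_t]=U_t(M(t))$, where
$$
U_t(A)=\mathbb E\,g\Big(\Big\|\binom{A}{0}+\Gamma_t\Big\|\Big).
$$
Here $\Gamma_t$ is a $p\times n$ matrix of independent centered Gaussian entries. Their variance is $T-t$ in the first $m$ rows, and $\sigma_i$ in row $i>m$.

The function $U_t$ is smooth, and its gradient is bounded by the Lipschitz constant of $g$. It is invariant under multiplication by $O(m)$ on the left and by $O(n)$ on the right. Invariance under sign changes of rows and columns shows that its gradient at a diagonal matrix is diagonal. With $u_t(x)=U_t(\operatorname{diag}x)$, it follows that
$$
\nabla U_t(M)=\sum_{i\le q}\partial_iu_t(r)\,\hat{\mathbf v}_i\mathbf w_i^\top .
$$
Itô's formula for the continuous martingale $\mathbb E[G\mid\mathcal F_t]$ now gives the representation, with $a(t)=\nabla u_t(r(t))$.

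It remains to show that $a(t)\in K$. For each $s>0$, the function
$$
x\longmapsto\mathbb P\Big(\Big\|\binom{\operatorname{diag}x}{0}+\Gamma_t\Big\|\le s\Big)
$$
is log-concave (Prékopa, 1973) and invariant under signed permutations. Let $S$ be a signed permutation. On the segment from $r$ to $Sr$, this probability is therefore at least its value at $r$.

Since $g(x)=\sup g-\int\mathbf 1\{x\le s\}\,dg(s)$, we get $u_t\le u_t(r)$ on that segment. Hence
$$
\langle\nabla u_t(r),Sr-r\rangle\le0 .
$$
Adjacent transpositions give $\partial_iu_t(r)\ge\partial_{i+1}u_t(r)$. Changing the last sign gives $\partial_qu_t(r)\ge0$ if $r_q>0$. If $r_q=0$, this derivative vanishes by symmetry. ∎

### C.6 Proof of Lemma A.6

Let $x$ and $y$ have strictly increasing coordinates. By Karlin and McGregor (1959),
$$
\det\big[e^{-(x_i-y_j)^2/2}\big]=\prod_ie^{-(x_i-y_i)^2/2}\cdot\mathbb P(\text{the bridges do not meet}),
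$$
where the bridges are independent Brownian bridges from $x_i$ to $y_i$ on $[0,1]$.

Replace the last event by the event that the bridges are ordered at all multiples of $2^{-N}$. Up to a constant, the right side becomes an integral, over the intermediate positions, of a product of factors $e^{-2^{N-1}(a-b)^2}$ and $\mathbf 1\{a<b\}$. Each factor is MTP$_2$, so the integral is MTP$_2$ in $(x,y)$.

Bridges that meet almost surely cross. Letting $N\to\infty$ therefore shows that the determinant is MTP$_2$. Removing factors that depend on a single coordinate, we see that all mixed second derivatives of $\log\det[e^{x_iy_j}]$ are nonnegative.

The Harish-Chandra–Itzykson–Zuber formula states that
$$
e^{V(x,y)}=c_d\,\frac{\det[e^{x_iy_j}]}{\Delta(x)\Delta(y)}
$$
for a constant $c_d>0$. This gives the stated inequalities when the coordinates are distinct and ordered. Symmetry and smoothness of $V$ give the remaining cases. ∎
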